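\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Risk Bounds for Mode Clustering Under Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mode clustering groups points by the mode that they reach under gradient ascent.
We find its minimax risk under the low noise condition of Azizyan, Chen, Singh and Wasserman.
With three bounded derivatives, boundary height $\xi$ and tail exponent $\beta$, the risk has order
$\xi^\beta+(\log n/n)^{3\beta/(d+3)}$. The earlier exponent was $\beta/(d+5)$.
We also show that $\beta$ cannot exceed $4/3$, so this condition does not remove the curse of dimensionality.
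We then remove it for densities with the one-sided curvature of a Gaussian location mixture.
Under a weaker tail condition, and with sufficiently low boundaries, the minimax risk in high dimensions is
$(d/n)^{\beta^2}n^{o(1)}$.
\end{abstract}

\section{Introduction}

In mode clustering, two points belong together if steepest ascent on the density $p$ carries them to the same mode
(Fukunaga and Hostetler, 1975).
Azizyan, Chen, Singh and Wasserman (2015), henceforth ACSW, studied the expected fraction of pairs of observations
that are grouped incorrectly when this partition is estimated.
Their low noise condition asks that $p\le\xi$ on the cluster boundaries and that $P(p(X)<u)\le u^\beta$ for small $u$.
For densities on $\R^d$ with three bounded derivatives, their Theorem 6 gives a risk of order
$$
\xi^\beta+(\log n/n)^{\beta/(d+5)}.
$$
They deduce a risk of order $\sqrt{\log n/n}$ when $\beta\ge(d+5)/2$ and $\xi$ is small.

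We improve this theorem in two ways.
First, Theorem \ref{thm:fixed} shows that in each fixed dimension $d\ge2$ the minimax risk has exact order
$$
\xi^\beta+(\log n/n)^{3\beta/(d+3)},\qquad 0<\beta<4/3 .
$$
The exponent is more than tripled, and the logarithm is needed.
The upper bound does not use the conditions of ACSW on the number, height and spacing of the critical points.
No such density has $\beta>4/3$ (Lemma \ref{lem:beta}), so the regime $\beta\ge(d+5)/2$ is empty.

Second, we prove a bound that remains useful when $d$ is a power of $n$.
We replace the bound on third derivatives by $\nabla^2\log p\succeq-I$, which holds for every location mixture of standard Gaussians.
In high dimensions the high density cores used by ACSW may carry almost no probability.
We enlarge them by replacing $p(x)$ with the weight $w(x)$ of a Gaussian that touches $p$ from below at $x$.
When the tail condition is imposed only on $w$, and the boundaries are low enough, the risk is about $(d/n)^{\beta^2}$,
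with constants free of $d$ (Theorem \ref{thm:high}).
The squared exponent is optimal (Theorem \ref{thm:highlower}).

Our target and loss are those of ACSW, but our estimators are not plain mean shift.
The low noise condition allows arbitrarily flat modes, which a density estimator may split, so both of our procedures include a merging step.

{\em Outline.}
Section 2 states the problem and Section 3 defines the two procedures.
Sections 4.1--4.3 treat fixed dimension and Sections 4.4--4.6 treat high dimension.
Section 5 lists what remains open.

{\em Related Work.}
Chen, Genovese and Wasserman (2017) and Zhang and Chen (2026) bound the Rand or adjusted Rand loss without low noise.
They assume instead that the boundaries repel the flow.
Their bounds contain the uniform error in the gradient, which is $(\log n/n)^{2/(d+6)}$ under three derivatives.
Arias-Castro and Qiao (2025) prove consistency of many hill climbing methods.
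Merging through level sets comes from work on persistence and cluster trees
(Chazal et al., 2013; Chaudhuri et al., 2014; Wang, Lu and Rinaldo, 2019).
We follow Chaudhuri et al.\ in using relative deviation bounds.
Patschkowski and Rohde (2016) show that a density with at most two derivatives is easier to estimate where it is small.
With three derivatives, narrow valleys obstruct this gain, and Section 4.1 deals with them.

For finite Gaussian mixtures, separation of order $\sqrt{\log k}$ and density estimation in high dimensions are treated by
Regev and Vijayaraghavan (2017) and Doss et al.\ (2023).
Fitting many centers and then merging them appears in Wong (1982) and Aragam et al.\ (2020).
The function $\log w$ is known in optimization, through the duality of Toland (1979) and the envelope of Patrinos and Bemporad (2013).
The related view of mean shift as bound optimization is due to Fashing and Tomasi (2005).
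We select centers by pairwise contests in the manner of Le Cam and Birg\'e (1983).
Our second lower bound uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999).

{\em Notation:}
The gradient and Hessian of $p$ are $g$ and $H$, and $\lambda_1$ is the largest eigenvalue of a symmetric matrix.
Balls $B(x,r)$ are closed, and $\phi$ is the standard Gaussian density in the dimension of its argument.
The sample $X_1,\ldots,X_n$, $n\ge3$, is iid with density $p$, law $P$ and empirical measure $P_n$.
Unnumbered constants $c,C>0$ may change from line to line.
Through Section 4.3 they may depend on $d$ and on the parameters $M,A,\beta$ below.
In Sections 4.4 and 4.5 they are universal, and in Section 4.6 they depend only on $\beta$.

\section{Mode Clustering and Low Noise}

All densities are $C^2$ on $\R^d$ and tend to zero at infinity.
A {\em mode} is a critical point at which $H$ is negative definite.
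The flow $\pi_x$ solves $\pi_x'=g(\pi_x)$ with $\pi_x(0)=x$.
If $p(x)>0$, it stays in the compact set $\{p\ge p(x)\}$ and its limit points are critical.
The {\em cluster} of a mode is the set of points whose flow converges to it.
A mode attracts a neighborhood of itself, so the clusters are disjoint open sets.

Put $c(x,y)=1$ if some cluster contains both $x$ and $y$, and $c(x,y)=0$ otherwise.
The loss and risk of an estimate $\hat c$ are
$$
L=\binom n2^{-1}\sum_{i<j}I\bigl(\hat c(X_i,X_j)\ne c(X_i,X_j)\bigr),\qquad R=\E L .
$$
If $\hat c$ is correct after $b$ observations are discarded, then $L\le 2b/n$.
For a class of densities, $R^*$ denotes the infimum over $\hat c$ of the supremum of $R$ over the class.

(Low Noise Assumptions:)
\begin{enumerate}
\item[(N1)] Every critical point at which $p>\xi$ is a mode.
\item[(N2)] $P(p(X)<u)\le Au^\beta$ for all $u>0$.
\end{enumerate}
These follow from conditions 4 and 5 of ACSW, because in their setting every critical point other than a mode lies on a cluster boundary.
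Let $\mathcal P(M,A,\beta,\xi)$ be the class of densities that satisfy (N1) and (N2) and whose Hessian is $M$-Lipschitz in operator norm.

\begin{lemma}\label{lem:conn}
Under (N1), each connected subset of $\{p>\xi\}$ lies in one cluster.
\end{lemma}

\begin{proof}
If $p(x)>\xi$, then the limit points of $\pi_x$ are modes, so $x$ lies in a cluster.
A connected set covered by disjoint open sets lies in one of them.
\end{proof}

\section{Estimated Clusters}

We use the relative deviation inequalities of Vapnik and Chervonenkis
(Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) in the following form.

\begin{lemma}\label{lem:vc}
Suppose that a class of sets picks out at most $\mathbb S$ subsets from any $2n$ points.
With probability at least $1-n^{-2}$, every set $E$ in the class satisfies
$$
\bigl|\sqrt{P_n(E)}-\sqrt{P(E)}\bigr|\le 2\sqrt{\log(8n^2\,\mathbb S)/n}.
$$
For balls in $\R^d$ one can take $\mathbb S=(2n+1)^{d+1}$.
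\end{lemma}

Let $\hat p_h$ be the Gaussian kernel estimator with bandwidth $h$. Set
$$
h=(\log n/n)^{1/(d+3)},\qquad \epsilon_n=h^3=\frac{\log n}{nh^d}.
$$
Let $\tilde p=\hat p_h-\frac12h^2\Delta\hat p_h$ be the usual bias-corrected estimator. Define the functions
$$
\lambda=h^2\lambda_1(H)_+,\qquad \hat\lambda=h^2\lambda_1(\nabla^2\hat p_h)_+,\qquad
V=p+\lambda+\epsilon_n,\qquad \eta=\sqrt{\epsilon_nV}.
$$
The first procedure does not depend on $M,A,\beta$ or $\xi$.

\begin{center}\fbox{\parbox{0.93\textwidth}{
\centerline{\sc Procedure A}
\begin{enumerate}
\item For each $x$, let $\hat e$ be a unit eigenvector for the largest eigenvalue of $\nabla^2\hat p_h(x)$,
signed so that $\hat e\cdot\nabla\hat p_h(x)\ge0$. Put $x^+=x+h\hat e$.
\item Let $U_i$ be the connected component containing $X_i^+$ of
$$\{y:\ \tilde p(y)\ge\tfrac12\tilde p(X_i^+),\ \ \hat\lambda(y)\le7\tilde p(y)\}.$$
If $X_i^+$ is not in this set, let $U_i=\{X_i^+\}$.
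\item Label $X_i$ by the smallest index $l$ that maximizes $\tilde p(X_l^+)$ subject to $X_l^+\in U_i$.
Group the observations by label.
\end{enumerate}}}\end{center}

\begin{lemma}\label{lem:kde}
Let $H$ be $M$-Lipschitz. Then $h^2\lambda_1(H)\ge\lambda-C\eta$.
Also, on an event $\mathcal E$ of probability at least $1-n^{-2}$, at every point of $\R^d$,
$$
|\tilde p-p|+|\hat\lambda-\lambda|+h\|\nabla\hat p_h-g\|+h^2\|\nabla^2\hat p_h-H\|\le C\eta .
$$
\end{lemma}

\begin{proof}
For a unit vector $v$ and $u>0$,
$$
0\le p(x\pm uv)\le p(x)\pm u\,v\cdot g(x)+\tfrac12u^2v^TH(x)v+Mu^3/6 .
$$
Add the two inequalities and take $u=(p(x)+\epsilon_n)^{1/3}$. This gives
$h^2\lambda_1(H)\ge-C\epsilon_n^{2/3}V^{1/3}\ge-C\eta$, which implies the first claim.
Taking $u=h$ instead gives $h\|g\|\le CV$. Hence, by Taylor's theorem,
\begin{equation}\label{eq:growth}
p(x+hz)\le C(1+\|z\|)^3V(x)\qquad\text{for all }x,z.
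\end{equation}

Write $p_h=\E\hat p_h$ and $h'=h/\sqrt2$. Let $\mathcal E$ be the event of Lemma \ref{lem:vc} for balls.
A Gaussian kernel is an integral of indicators of balls. By Jensen's inequality, on $\mathcal E$,
$$
|\hat p_{h'}-p_{h'}|\le C\sqrt{\epsilon_np_{h'}}+C\epsilon_n .
$$
The bound (\ref{eq:growth}) also holds with $p_{h'}$ on the left, so
$|\hat p_{h'}-p_{h'}|(x+hz)\le C(1+\|z\|)^{3/2}\eta(x)$.
Now $\hat p_h-p_h$ is the convolution of $\hat p_{h'}-p_{h'}$ with the Gaussian kernel of bandwidth $h'$.
Differentiating that kernel gives $h^j\|\nabla^j(\hat p_h-p_h)(x)\|\le C\eta(x)$ for $j=0,1,2$.
For the bias, Taylor's theorem gives
$$
|p_h-p-\tfrac12h^2\Delta p|+h\|\nabla p_h-g\|+h^2\|\nabla^2p_h-H\|\le C\epsilon_n\le C\eta .
$$
Combining these bounds proves the lemma.
\end{proof}

The second procedure is for high dimensions. Its inputs are an integer $k$, a radius $\rho$ and a threshold $\nu$.

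\begin{center}\fbox{\parbox{0.93\textwidth}{
\centerline{\sc Procedure B}
\begin{enumerate}
\item For nonempty sets $S,S'\subset\R^d$ of at most $k$ points, put
$$\Lambda(S,S')=P_n\{x:\ \dist(x,S')^2<\dist(x,S)^2-\rho^2\}.$$
Let $\hat S$ minimize $\max_{S'}\Lambda(S,S')$. Let $\hat T_i$ be a point of $\hat S$ nearest to $X_i$.
\item Let $U$ be the set of $y$ such that $\hat T_i\in B(y,5\rho)$ for more than $\nu n$ indices $i$.
Put $U^+=\bigcup_{y\in U}B(y,4\rho)$.
\item Group $X_i$ with $X_j$ if $\hat T_i$ and $\hat T_j$ lie in the same connected component of $U^+$.
All other observations are singletons.
\end{enumerate}}}\end{center}

\section{Bounding the Risk}

\subsection{Valleys}

We want to classify every point at which $p$ exceeds a multiple of $\xi+\epsilon_n$.
In a narrow valley, such as $p(x)\approx x_1^2$, we have $\lambda\gg p$, and the error $\eta$ can be much larger than $p$.
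The next two lemmas show that the step $x\mapsto x^+$ leaves a valley safely, and that the mode can then be reached without entering another one.
In both, $H$ is $M$-Lipschitz.

\begin{lemma}\label{lem:step}
On $\mathcal E$, for every $x$, we have $p\ge p(x)/2-C\epsilon_n$ on the segment from $x$ to $x^+$, and
$\lambda(x^+)\le4p(x^+)+C\epsilon_n$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:kde}, at $x$ we have $h\,\hat e\cdot g\ge-C\eta$ and $h^2\hat e^TH\hat e\ge\lambda-C\eta$.
So for $0\le v\le1$,
$$
p(x+vh\hat e)\ \ge\ p(x)+\tfrac12v^2\lambda(x)-Cv\eta(x)\ \ge\ \tfrac12p(x)+\tfrac14v^2\lambda(x)-C\epsilon_n .
$$
The last step uses $\eta\le\sqrt{\epsilon_np}+\sqrt{\epsilon_n\lambda}+\epsilon_n$ and the inequality of arithmetic and geometric means.
This proves the first claim. For the second, take $v=1$ and use $|\lambda(x^+)-\lambda(x)|\le M\epsilon_n$.
\end{proof}

\begin{lemma}\label{lem:solid}
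Assume (N1). Suppose that $p(y)>\max\{\xi,M\epsilon_n\}$ and $\lambda(y)\le5p(y)$.
Then $y$ and the mode of its cluster lie in the same connected component of $\{p\ge p(y),\ \lambda\le6p\}$.
\end{lemma}

\begin{proof}
Let $W$ be the component containing $y$. It is compact, and it lies in one cluster by Lemma \ref{lem:conn}.
Let $z$ maximize $p$ over $W\cap\{\lambda\le5p\}$.

Suppose that $\lambda(z)=5p(z)$. Let $e$ be a unit top eigenvector of $H(z)$ with $e\cdot g(z)\ge0$.
Since $M\epsilon_n\le p(z)$, for $0\le v\le1$ we have
$$
p(z+vhe)\ge(1+2v^2)p(z),\qquad \lambda(z+vhe)\le6p(z).
$$
This segment lies in $W$. At its far end, $p\ge3p(z)$ and $\lambda\le2p$, which contradicts the choice of $z$.

Hence $\lambda(z)<5p(z)$. Then $g(z)=0$, since otherwise a short move along the flow would again contradict the choice of $z$.
By (N1), $z$ is a mode.
\end{proof}

\subsection{Bounding the Risk Over the Cores}

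\begin{theorem}\label{thm:core}
Assume (N1) and let $H$ be $M$-Lipschitz.
There is $C_1=C_1(d,M)$ such that the following holds with $\epsilon=\max\{\xi,C_1\epsilon_n\}$.
On $\mathcal E$, Procedure A is correct for every pair of observations in $\{p\ge8\epsilon\}$. Consequently
$$
R\le2P(p(X)<8\epsilon)+n^{-2}.
$$
\end{theorem}

\begin{proof}
Work on $\mathcal E$. Since $\max\{p,\tilde p\}\le CV$, we can take $C_1\ge M$ so large that the bounds $C\eta$ and $C\epsilon_n$
in Lemmas \ref{lem:kde} and \ref{lem:step} are at most $(p+\lambda)/200$ wherever $\max\{p,\tilde p\}\ge C_1\epsilon_n$.
We also take $C_1$ larger than the constant in Lemma \ref{lem:step}. At every such point:
\begin{enumerate}
\item[(a)] if $\lambda\le6p$, then $\hat\lambda\le7\tilde p$;
\item[(b)] if $\hat\lambda\le7\tilde p$, then $p+\lambda\le9\tilde p$, and hence $0.9p\le\tilde p\le1.1p$;
\item[(c)] if the point has the form $x^+$, then $\lambda\le5p$.
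\end{enumerate}

Let $p(X_i)\ge8\epsilon$, and let $\mathcal C$ be the cluster of $X_i$, with mode $m$.
By Lemma \ref{lem:step}, $p\ge3\epsilon$ between $X_i$ and $X_i^+$.
So $X_i^+\in\mathcal C$. By (a)--(c), $X_i^+$ belongs to the set in step 2 and $\tilde p(X_i^+)\ge2.7\epsilon$.
On $U_i$ we therefore have $\tilde p\ge1.35\epsilon$, and (b) gives $p>\epsilon$. By Lemma \ref{lem:conn}, $U_i\subset\mathcal C$.

Now take any $l$ with $X_l^+\in\mathcal C$ and $\tilde p(X_l^+)\ge\tilde p(X_i^+)$.
By (a)--(c), Lemma \ref{lem:solid} applies to $X_l^+$.
It gives a connected set containing $X_l^+$ and $m$ on which $\lambda\le6p$ and $p\ge\tilde p(X_i^+)/1.1>2\epsilon$.
On this set, (a) and (b) give $\hat\lambda\le7\tilde p$ and $\tilde p\ge\frac12\tilde p(X_i^+)$.
The case $l=i$ shows that $m\in U_i$. The general case then shows that $X_l^+\in U_i$.

Thus the label of $X_i$ is the smallest maximizer of $\tilde p(X_l^+)$ subject to $X_l^+\in\mathcal C$.
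It depends only on $\mathcal C$, and different clusters have different labels.
\end{proof}

\subsection{Beyond the Cores}

We first find the possible range of $\beta$.

\begin{lemma}\label{lem:beta}
If $H$ is Lipschitz, there is $c_p>0$ such that $P(p(X)<u)\ge c_pu^{4/3}$ for all small $u$.
So (N2) forces $\beta\le4/3$.
\end{lemma}

\begin{proof}
Fix a ball on which $p>u_0>0$ and let $u<u_0$.
Let $f$ be the restriction of $p$ to a line that meets the ball and is parallel to the first axis.
Beyond the last point where $f=u/2$, we have $0\le f\le u/2$.
There, the expansion $4f(z+b)-f(z+2b)-3f(z)=2bf'(z)+O(Mb^3)$ with $b=u^{1/3}$ gives $|f'|\le Cu^{2/3}$.
So $u/4\le f<u$ on an interval of length $cu^{1/3}$. Integrate over the lines.
\end{proof}

Both lower bounds use the following version of Le Cam's method.

\begin{lemma}\label{lem:lecam}
Let $\Pi_0,\Pi_1$ be priors on a class of densities, under which the laws of the sample are within $1/2$ in total variation.
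Let $F_1,F_2\ge0$ have integrals $\mu_1,\mu_2>0$, and let $Y_1,Y_2$ be independent with densities $F_1/\mu_1,F_2/\mu_2$.
Suppose that, for $\iota=0,1$, every $p$ drawn from $\Pi_\iota$ satisfies
$p\ge\max\{F_1,F_2\}$ and $\mathbb P(c(Y_1,Y_2)=\iota)\ge0.9$. Then $R^*\ge\mu_1\mu_2/10$.
\end{lemma}

\begin{proof}
Fix $i<j$. Let $D$ be the decision for this pair when $X_i,X_j$ are replaced by $Y_1,Y_2$.
Under $\Pi_\iota$, the probability of an error on the original pair is at least $\mu_1\mu_2(\mathbb P_\iota(D\ne\iota)-0.1)$.
Since $\mathbb P_0(D\ne0)+\mathbb P_1(D\ne1)\ge1/2$, the two error probabilities sum to at least $0.3\mu_1\mu_2$.
Average over pairs.
\end{proof}

\begin{theorem}\label{thm:fixed}
Uniformly over $\mathcal P(M,A,\beta,\xi)$, Procedure A satisfies
$$
R\le C\Bigl[\xi^\beta+(\log n/n)^{3\beta/(d+3)}\Bigr].
$$
Conversely, let $d\ge2$, $0<\beta<4/3$, $A>0$ and $M\ge M_0(d,A,\beta)$, and let $0<\xi=\xi_n\to0$. For all large $n$,
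$$
R^*\ge c\Bigl[\xi^\beta+(\log n/n)^{3\beta/(d+3)}\Bigr].
$$
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:core} and (N2), because $\beta\le4/3$ gives $n^{-2}\le\epsilon_n^\beta$.
For the lower bound we join a low plateau to two peaks by thin tubes, and cut one tube at an unknown place.

1. {\em Construction.}
Choose $a>3$ with $a(\beta-1)<1$, and put $\psi(v)=(1-\|v\|^2)_+^a$ in any dimension.
For a small constant $c_0$, set
$$
\epsilon=\max\{\xi,c_0\epsilon_n\},\qquad b=\epsilon^{1/3},\qquad b'=\epsilon^{(\beta-1)/(d-1)}\ge b,\qquad \vartheta=1-\xi/\epsilon .
$$
Write $x=(z,y)\in\R\times\R^{d-1}$.
Fix a $C^3$ function $f$ that equals 1 on $[-3.4,3.4]$, is positive on $(-3.6,3.6)$, vanishes elsewhere,
and equals $(3.6-|z|)_+^a$ near $\pm3.6$. Put
\begin{align*}
f_\tau(z)&=f(z)\bigl[1-\vartheta\psi((z-\tau)/b)\bigr],\qquad
\Omega(z,y)=(1-\psi(z))\psi(y/b)+\psi(z)\psi(y/b'),\\
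p_{\tau,\delta}(z,y)&=\kappa\bigl[\psi(z-4,y)+\psi(z+4,y)\bigr]+\epsilon\,\bigl[1+\delta(z-\tau)^2\bigr]f_\tau(z)\,\Omega(z,y).
\end{align*}
Here $\kappa$ makes the integral one. The second term has mass $O(\epsilon^\beta)$, so $\kappa\asymp1$.
Take $\delta=n^{-2}$ and $J=\lfloor1/(2b)\rfloor$.
Under $\Pi_0$, let $\tau$ be uniform on $\{3/2+2bj:0\le j<J\}$. Under $\Pi_1$, let $-\tau$ be uniform on this set.
The third derivatives of these densities are $O(1+\epsilon b^{-3})=O(1)$.

2. {\em Clusters.}
Where it is positive, $p_{\tau,\delta}$ has negative radial derivative in $y\ne0$.
So the critical points in $\{p>0\}$ lie on the axis $y=0$, where $\Omega=1$.
On the axis, the derivative has the sign of $z-\tau$ for $|z|\le3.4$.
The slope of the peaks dominates for $3.4\le|z|\le3.6$, and only the peaks remain beyond that.
The critical points are therefore the modes $(\pm4,0)$ and a saddle $(\tau,0)$ of height $\xi$. Thus (N1) holds.
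In the part of $\{p>0\}$ near the hyperplane $z=\tau$, the derivative $\partial_zp$ has the sign of $z-\tau$.
So the clusters are $\{p>0,\ z<\tau\}$ and $\{p>0,\ z>\tau\}$.

3. {\em Tails.}
Up to constant factors, $p_{\tau,\delta}$ equals $q_1+q_2+q_3$, where $q_1$ is the sum of the peaks,
$q_2=\epsilon f_\tau(z)\psi(y/b)$ and $q_3=\epsilon\psi(z)\psi(y/b')$. Hence
$$
\E\,p(X)^{-\beta}\le C\sum_i\int_{q_i>0}q_i^{1-\beta}\le C\bigl(1+\epsilon^{1-\beta}b^{d-1}+\epsilon^{1-\beta}(b')^{d-1}\bigr)\le C .
$$
For $\beta>1$ we used $a(\beta-1)<1$ and $1-\vartheta\psi(v)\ge\min\{v^2,1\}$.
Markov's inequality gives (N2) with $A=C$.

4. {\em Testing.}
Replacing $\delta$ by 0 changes the law of the sample by $O(1/n)$ in total variation.
If $\vartheta=0$, then $p_{\tau,0}$ does not depend on $\tau$.
Otherwise $\epsilon=c_0\epsilon_n$ and $p_{\tau,0}=\bar p-r_\tau$, where $\bar p$ does not depend on $\tau$.
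The functions $r_\tau$ satisfy $0\le r_\tau\le\bar p$, have disjoint supports up to null sets, and have a common integral $\alpha\le C\epsilon b^d$.
With $q=\bar p/(1+\alpha)$,
$$
\int\frac{p_{\tau,0}\,p_{\tau',0}}{q}=(1+\alpha)\Bigl(1-\alpha+\int\frac{r_\tau r_{\tau'}}{\bar p}\Bigr)\le1+\alpha I(\tau=\tau').
$$
So under either prior, the $\chi^2$ divergence of the sample from $q^{\otimes n}$ is at most $e^{n\alpha}/J$.
Here $n\alpha\le Cc_0^{1+d/3}\log n$ and $J\ge n^{1/(d+4)}$. The divergence tends to zero if $c_0$ is small.

Apply Lemma \ref{lem:lecam} with $F_1=q_3$ and $F_2=c\,\psi(z-4,y)$. It gives $R^*\ge c\epsilon^\beta$.
To obtain a prescribed $A$, run the construction with $\xi/\varsigma^d$ in place of $\xi$, and replace $p(x)$ by
$\varsigma^dp(\varsigma x)$ for a large constant $\varsigma$.
\end{proof}

{\bf Remark:}
These densities have compact support and are Morse on its interior.
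They have two modes of height bounded below, and their critical points in $\{p>0\}$ are a constant distance apart.
So conditions 1--3 of ACSW do not change the minimax rate.

\subsection{Enlarged Cores}

We now let $d$ be arbitrary. We assume that $p>0$ and, after a choice of units, that
\begin{equation}\label{eq:semi}
\nabla^2\log p\succeq-I .
\end{equation}
Every mixture $p=G*\phi$ satisfies (\ref{eq:semi}), since $I+\nabla^2\log p(x)$ is the posterior covariance of the center given $x$.
Define
$$
s(x)=\nabla\log p(x),\qquad T(x)=x+s(x),\qquad w(x)=(2\pi)^{d/2}p(x)\,e^{\|s(x)\|^2/2}.
$$
Thus $T$ is the population mean shift map.
Let $\zeta=(2\pi)^{d/2}\xi$ be the boundary height relative to the peak of $\phi$.

\begin{lemma}\label{lem:w}
Assume (\ref{eq:semi}).
\begin{enumerate}
\item $p(y)\ge w(x)\,\phi(y-T(x))$ for all $x,y$.
\item $P(v\cdot s(X)>u)\le e^{-u^2/2}$ for all unit vectors $v$ and all $u>0$.
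\item $w$ is nondecreasing along the flow.
\item If (N1) holds and $w(x)>\zeta$, then $x$ lies in the cluster of a mode $m$.
The path $T(\pi_x(\cdot))$ runs from $T(x)$ to $m$ inside that cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:semi}), $p(y)\ge p(x)\exp\{s(x)\cdot(y-x)-\|y-x\|^2/2\}$. Completing the square gives part 1.
Putting $y=x+uv$ and integrating over $x$ gives $\E e^{uv\cdot s(X)}\le e^{u^2/2}$, and part 2 follows.
Along the flow, the derivative of $\log w$ is $p\,s^T(I+\nabla^2\log p)s\ge0$, which is part 3.

At a limit point of $\pi_x$ we have $s=0$, so $(2\pi)^{d/2}p=w\ge w(x)>\zeta$ there.
By (N1) that point is a mode $m$. Hence $\pi_x$ converges to $m$, and $T(\pi_x)$ converges to $T(m)=m$.
By parts 1 and 3, $p>\xi$ on this last path. Apply Lemma \ref{lem:conn}.
\end{proof}

The sets $\{w\ge u\}$ with $u>\zeta$ are the {\em enlarged cores}. We replace (N2) by
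\begin{enumerate}
\item[(N2$'$)] $P(w(X)<u)\le Au^\beta$ for all $u\ge1/n$.
\end{enumerate}
This is weaker than (N2), since $w\ge p$.
For $A\ge1$ and $0<\beta\le1$, let $\mathcal G(A,\beta,\zeta)$ be the class defined by (\ref{eq:semi}), (N1) and (N2$'$).

{\bf Remark (Gaussian clusters):}
For $p=\phi$, the ratio $p(X)/\max p$ is typically about $e^{-d/2}$, whereas $w\equiv1$.
More generally, adding independent standard Gaussian coordinates changes none of $A,\beta,\zeta$.
If $G$ lies in a subspace, and $p'$ is the marginal of $G*\phi$ on that subspace, then $w\ge p'$.
So (N2$'$) holds with $A=\max\{1,\int(p')^{1-\beta}\}$, whatever the shapes of the clusters.
For a finite mixture and $\beta<1$, this is bounded in terms of $\beta$ and the number of components.

Suppose also that the means are at least $\Delta$ apart.
Any $x$ with $(2\pi)^{d/2}p(x)>e^{-\Delta^2/32}$ is within $\Delta/4$ of one mean.
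The posterior covariance at $x$ then has trace at most $e^{\Delta^2/32}\sup_{D\ge3\Delta/4}2D^2e^{-D^2/2}$,
which is below 1 once $\Delta$ exceeds a universal constant.
So (N1) holds with $\zeta=e^{-\Delta^2/32}$.
A separation of order $\sqrt{\log n}$ thus makes $\zeta$ polynomially small. Theorem 8 of ACSW requires order $\sqrt d$.

\medskip
Next we show that $T$ maps an enlarged core onto a set whose complexity does not depend on $d$.
Fix $t\in[1/n,1/2]$ and an integer $K\ge1$, and put
\begin{equation}\label{eq:par}
r=\sqrt{8\log(16/t)},\qquad \omega=AKt^{\beta-1/K},\qquad k=\lceil2\omega/t\rceil,\qquad \rho=5Kr .
\end{equation}
Note that $\omega\ge t$, $k\le3\omega/t$ and $P(w(X)<t)\le\omega$. Let $\Theta(u)=\{T(x):w(x)\ge u\}$.

\begin{lemma}\label{lem:cover}
Let $p\in\mathcal G(A,\beta,\zeta)$.
\begin{enumerate}
\item An $r$-separated set $S\subset\Theta(t)$ has at most $2/t$ points.
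For $\theta\in S$, the open Voronoi cell of $\theta$ in $S$ has $N(\theta,I)$-probability at least $3/4$.
\item If $\theta\in\Theta(t)$ and $Y\sim N(\theta,I)$, then with probability at least $3/4$, either $w(Y)<t$ or $\|T(Y)-\theta\|\le4r$.
\item There is a set $S^*$ of at most $k$ points such that all of $\Theta(t)$ is within $4Kr$ of $S^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose first that $|S|\le3/t$.
By a union bound, each cell has probability at least $1-|S|e^{-r^2/8}\ge3/4$ under its own Gaussian.
By Lemma \ref{lem:w}(1), each has $P$-mass at least $3t/4$. So $|S|\le4/(3t)$.
There is an integer in $(2/t,3/t]$, so passing to a subset rules out $|S|>2/t$.

2. Let $S$ be a maximal $r$-separated subset of $\Theta(t)$. Suppose that $w(Y)\ge t$ and $\|T(Y)-\theta\|>4r$.
Some $\theta'\in S$ is within $r$ of $T(Y)$.
The unit vector $v$ from $\theta$ toward $\theta'$ then satisfies $v\cdot(T(Y)-\theta)>2r$.
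So $v\cdot s(Y)>r$ or $v\cdot(Y-\theta)>r$.
The density of $Y$ is at most $p/t$.
By Lemma \ref{lem:w}(2) and a union bound over $\theta'$, the probability of this event is at most $(2/t)(1/t+1)e^{-r^2/2}<1/4$.

3. Put $t_j=t^{j/K}$. Let $S_1$ be a maximal $r$-separated subset of $\Theta(t_1)$.
For $2\le j\le K$, let $S_j$ be a maximal $r$-separated subset of
$\{\theta\in\Theta(t_j):\dist(\theta,\Theta(t_{j-1}))>4r\}$.
By induction, $\Theta(t_j)$ is within $4jr$ of $S_1\cup\cdots\cup S_j$.

Let $j\ge2$ and $\theta\in S_j$. Either alternative in part 2 implies $w(Y)<t_{j-1}$.
So the part of the Voronoi cell of $\theta$ in $S_j$ where $w<t_{j-1}$ has $N(\theta,I)$-probability at least $1/2$.
Its $P$-mass is therefore at least $t_j/2$. The cells are disjoint, so (N2$'$) gives
$$
|S_j|\le2At_{j-1}^\beta/t_j\le2At^{\beta-1-1/K}.
$$
By part 1 this also holds for $j=1$. Take $S^*=\bigcup_jS_j$.
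\end{proof}

\subsection{High Dimensional Analysis}

The first step of Procedure B estimates $T$ at most of the observations.

\begin{lemma}\label{lem:denoise}
Let $p\in\mathcal G(A,\beta,\zeta)$, $d\log n/n\le t\le1/2$ and $\omega<1$.
Call $i$ {\em good} if $w(X_i)\ge t$ and $\|\hat T_i-T(X_i)\|\le4\rho$.
There is a universal $C_0$ such that, with probability at least $1-n^{-2}$, all but $C_0\omega n$ indices are good.
\end{lemma}

\begin{proof}
Since $\omega<1$, the set $\Theta(t)$ is nonempty.
For $w(x)\ge t$, let $\theta(x)$ be a point of $S^*$ nearest to $T(x)$.
For $\mu\in\R^d$, put $\Gamma(x,\mu)=\|x-\theta(x)\|^2-\|x-\mu\|^2$. Say that $\mu$ {\em misleads} $x$ if
$$
\Gamma(x,\mu)>\rho^2,\qquad\text{or if}\qquad\Gamma(x,\mu)\ge-\rho^2\ \text{ and }\ \|\mu-\theta(x)\|>3\rho .
$$
Let $E(S)$ be the set of $x$ such that $w(x)<t$ or some $\mu\in S$ misleads $x$.

Write $\mu-\theta(x)=Dv$ with $D\ge0$ and $\|v\|=1$. Then $\Gamma=2D\,v\cdot(x-\theta(x))-D^2$.
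If $v\cdot(x-\theta(x))\le\rho$, then $\Gamma\le\rho^2$, and $\Gamma<-3\rho^2$ when $D>3\rho$.
So a misled point has $v\cdot(x-\theta(x))>\rho$, and hence $-v\cdot s(x)>\rho-4Kr\ge r$.
For $|S|\le k$ there are at most $k^2$ directions $v$. By Lemma \ref{lem:w}(2),
$$
P(E(S))\le\omega+k^2e^{-r^2/2}\le\omega+(3/t)^2(t/16)^4\le2\omega .
$$

For a fixed $x$, whether $\mu$ misleads $x$ is decided by three strict inequalities that are linear in $(1,\mu,\|\mu\|^2)$.
By Sauer's lemma, the sets $E(S)$ with $|S|\le k$ pick out at most $(6n+1)^{k(d+2)}$ subsets from $2n$ points.
Also $kd\log n/n\le kt\le3\omega$.
By Lemma \ref{lem:vc}, with probability at least $1-n^{-2}$, we have $P_n(E(S))\le C\omega$ for all such $S$.

If $x\notin E(S')$, then $\dist(x,S')^2\ge\|x-\theta(x)\|^2-\rho^2\ge\dist(x,S^*)^2-\rho^2$.
So $\Lambda(S^*,S')\le C\omega$ for every $S'$. By the choice of $\hat S$, it follows that $\Lambda(\hat S,S^*)\le C\omega$.

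Discard the observations in $E(\hat S)$ and those counted by $\Lambda(\hat S,S^*)$.
Each remaining $X_i$ satisfies $\Gamma(X_i,\hat T_i)\ge\dist(X_i,S^*)^2-\dist(X_i,\hat S)^2\ge-\rho^2$ and is not misled by $\hat T_i$.
So $\|\hat T_i-\theta(X_i)\|\le3\rho$, and $i$ is good.
\end{proof}

\begin{theorem}\label{thm:high}
There are universal constants $C$ and $C_*$ with the following property.
Let $d\ge1$, let $K>\beta^{-2}$ be an integer, and put
$$
t=\max\Bigl\{\frac{d\log n}{n},\ \zeta^{1/(C_*K^2)}\Bigr\}.
$$
Use Procedure B with the parameters (\ref{eq:par}) and $\nu=C_0\omega$, or any rule if $t>1/2$.
Then, for every $p\in\mathcal G(A,\beta,\zeta)$,
$$
R\le CA^2K\,t^{\beta^2-1/K}.
$$
\end{theorem}

\begin{proof}
The bound is trivial if $t>1/2$. Otherwise $A\omega^\beta\le A^2Kt^{\beta^2-1/K}$.
So it suffices to prove $R\le CA\omega^\beta$, and we may assume $\omega<1$.
Work on the event of Lemma \ref{lem:denoise}, and on the event of Lemma \ref{lem:vc} for balls and the iid points $T(X_i)$.

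1. {\em No component of $U^+$ contains two modes.}
Each point of $U$ is within $5\rho$ of $\hat T_i$ for some good $i$.
So each $y\in U^+$ is within $13\rho$ of a point of $\Theta(t)$. By Lemma \ref{lem:w}(1),
$$
(2\pi)^{d/2}p(y)\ge t\,e^{-169\rho^2/2}=t\,(t/16)^{16900K^2}>t^{C_*K^2}\ge\zeta
$$
with $C_*=10^5$, since $t/16\ge t^5$. Apply Lemma \ref{lem:conn}.

2. {\em The enlarged cores are joined to their modes.}
Let $w(x)\ge C_2\omega$, where $C_2\ge1$, and let $y=T(x)$. By Lemmas \ref{lem:w}(1) and \ref{lem:cover}(2),
$$
P\bigl(T(X)\in B(y,4r)\bigr)\ge\tfrac34w(x)-P(w(X)<t)\ge(\tfrac34C_2-1)\omega .
$$
Recall that $d\log n/n\le\omega$. So for a large universal $C_2$, more than $2C_0\omega n$ of the points $T(X_i)$ lie in this ball.
More than $C_0\omega n$ of their indices are good, and for these, $\|\hat T_i-y\|\le4\rho+4r\le5\rho$.
Hence $\Theta(C_2\omega)\subset U$.

Now let $i$ be good with $w(X_i)\ge C_2\omega$.
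By parts 3 and 4 of Lemma \ref{lem:w}, a path in $\Theta(C_2\omega)$ joins $T(X_i)$ to the mode of $X_i$.
Also $\hat T_i\in B(T(X_i),4\rho)\subset U^+$.
So $\hat T_i$ lies in the component of $U^+$ that contains this mode.

By steps 1 and 2, all pairs of such observations are classified correctly. Therefore
$$
R\le2C_0\omega+2A(C_2\omega)^\beta+2n^{-2}\le CA\omega^\beta .\qedhere
$$
\end{proof}

{\bf Remark:}
Fix $A$ and $\beta$, and suppose that $d\le n^{\alpha}$ and $\zeta\le n^{-\gamma}$.
The risk is polynomially small for every $\alpha<1$ and $\gamma>0$.
It is $o(n^{-1/2})$ if $(1-\alpha)\beta^2>1/2$ and $\gamma$ is large enough.

\subsection{A Lower Bound in High Dimensions}

The exponent is squared because the tail condition acts twice.
Components of weight below $d/n$ cannot be located, and together they may carry mass $(d/n)^\beta$.
They can imitate a bridge of that weight.
Such a bridge can decide the cluster of a plateau of mass $(d/n)^{\beta^2}$.

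\begin{theorem}\label{thm:highlower}
For $0<\beta<1$ there is $C_3=C_3(\beta)$ such that the following holds for all large $n$.
If $A\ge C_3$, $(\log n)^{C_3}\le d\le n$ and $\zeta\ge\exp\{-(\log n)^{3/2}\}$, then over $\mathcal G(A,\beta,\zeta)$,
$$
R^*\ge(d/n)^{\beta^2}(\log n)^{-C_3}.
$$
\end{theorem}

\begin{proof}
Put $\ell=\log n$ and $a=9/(1-\beta)$, and take $C_3\ge a+4$.
The class grows with $\zeta$, so we may take $\zeta=e^{-\ell^{3/2}}$. Set
$$
m=\lfloor d/\ell^a\rfloor,\qquad t=\frac m{2n},\qquad N=\lfloor t^{\beta-1}/\ell\rfloor,\qquad
\tau=\frac{Nt}{\ell^2},\qquad q=\lceil\ell\rceil,\qquad d'=d-1 .
$$
For large $n$ we have $m\ge\ell^2$, $\ell^7\le N\le n$ and $\tau\ge t/(2\ell)\ge1/n$. Also $Nt+\tau^\beta\to0$.

1. {\em Mixing measures.}
Let $I$ be a Binomial$(2q,1/2)$ variable minus $q$.
Condition it to be odd under $\Pi_0$ and even under $\Pi_1$.
Take iid copies $I_1,\ldots,I_N$ and independent standard Gaussian vectors $Z_j\in\R^{d'}$, and put $u_j=\ell I_jZ_j/\sqrt{d'}$.
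On $\R\times\R^{d'}$, with coordinates $(z,y)$, define the probability measure
$$
G=(1-Nt-\tau^\beta)\,\delta_0
+\tau\,{\rm Leb}_{[\ell,\,\ell+\tau^{\beta-1}]}\otimes\delta_0
+\sum_{j=1}^N\frac t{2\ell}\,{\rm Leb}_{[0,\ell]}\otimes(\delta_{u_j}+\delta_{-u_j}).
$$
Call the first term the atom and the second the plateau.

With probability $1-O(n^2e^{-cd})$, the nonzero vectors $\pm u_j$ are at least $\ell/2$ from each other and from 0.
Under $\Pi_1$ we have $\mathbb P(I=0)=2\binom{2q}{q}4^{-q}\ge q^{-1/2}$.
So with probability $1-o(1)$, at least $N/\ell$ of the $u_j$ vanish. Condition the priors on these events.

The support of $G$ then splits into at most $3n$ connected pieces $\Sigma_i$, at mutual distance at least $\ell/2$.
Each piece is a point or a segment parallel to the $z$ axis.
Under $\Pi_0$ the atom and the plateau lie in different pieces.
Under $\Pi_1$ they are joined by a bridge whose line density is at least $\tau$.

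Let $p_i(z,y)=f_i(z)\phi(y-v_i)$ be the convolution of $G|_{\Sigma_i}$ with $\phi$.
The mass on a piece consists of a possible atom at its left end and a nonincreasing step density.
With that end moved to $z=0$,
$$
f_i'(z)/\phi(z)=b_0-\alpha z-\textstyle\sum_{l\ge1} b_l\,e^{zz_l-z_l^2/2},
$$
where $\alpha\ge0$ is the atom and the $b_l>0$ are the downward jumps, located at $z_l>0$.
The right side has negative derivative. So $p_i$ has exactly one critical point, and it is a mode.
The mean shift map of $p_i$ is a posterior mean, so it takes values in $\Sigma_i$. In particular, this mode lies in $\Sigma_i$.

2. {\em Densities.}
We glue the $p_i$ by a regularized maximum.
Let the $W_i$ be iid with a smooth symmetric density supported in $[-1/2,1/2]$, and put
$$
p=\kappa\exp\bigl\{\E\max_i(\log p_i+W_i)\bigr\},
$$
where $\kappa$ normalizes $p$.
This density is smooth. It satisfies (\ref{eq:semi}), because each $\log p_i+\|x\|^2/2$ is convex.
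We have $\max_ip_i\le p/\kappa\le\sqrt e\max_ip_i$.
Moreover, $p=\kappa p_i$ on the open set $O_i=\{p_i>e\,p_l\text{ for all }l\ne i\}$.

Any two pieces are separated by a slab of width $\ell/2$, so $\int\min\{p_i,p_l\}\le2e^{-\ell^2/32}$. Thus
$$
\sum_i\int_{O_i^c}p_i\le e\sum_{i\ne l}\int\min\{p_i,p_l\}\le n^{-3}.
$$
It follows that $|\kappa-1|$, $\|p-G*\phi\|_1$ and the $P$-mass outside $\bigcup_iO_i$ are all $O(n^{-3})$.

3. {\em Low noise.}
Note that $(2\pi)^{d/2}p_i(x)\le e^{-\dist(x,\Sigma_i)^2/2}$.
If $p(x)>\xi$, then $(2\pi)^{d/2}p_i(x)>\zeta/2$ for some $i$.
So $x$ is within $\ell/4$ of $\Sigma_i$ and at least $\ell/4$ from the other pieces, and hence $x\in O_i$.
This proves (N1).
On $\Sigma_i$ we have $(2\pi)^{d/2}p\ge c/n>\zeta$.
So $\Sigma_i\subset O_i$, and by Lemma \ref{lem:conn}, $\Sigma_i$ lies in the cluster of the mode of $p_i$.
Different pieces therefore lie in different clusters.

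On $O_i$ we have $w(z,y)\ge\kappa\sqrt{2\pi}f_i(z)\ge f_i(z)$. So for all $u>0$,
\begin{equation}\label{eq:tail}
P(w(X)<u)\le Cn^{-3}+2u^\beta\sum_i\int f_i^{1-\beta}\le Cn^{-3}+Cu^\beta .
\end{equation}
For the last step, a segment of length $b\ge1$ and constant line density $\varrho$ contributes at most $Cb\varrho^{1-\beta}$ to the sum.
By subadditivity of $x\mapsto x^{1-\beta}$, the sum is at most $C(1+\tau^{\beta-1}\tau^{1-\beta}+N\ell t^{1-\beta})\le C$.
Thus (N2$'$) holds when $C_3$ is large.

4. {\em Testing.}
Up to $o(1)$ in total variation, we may sample from $G*\phi$ and use the priors before the conditioning in step 1.
Reveal which of the $N+2$ terms of $G$ produced each observation. These labels have the same law under both priors.
With probability at least $1-Ne^{-m/6}=1-o(1)$, each of the last $N$ terms produces at most $m$ observations.
Given the labels, these $N$ groups are independent, and only their $y$ coordinates depend on the prior.

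Consider one group, of size $m'\le m$. Its $y$ coordinates are $\pm u_j$ plus noise, with independent signs.
Let $\mathcal L_i$ be their likelihood ratio against pure noise, given $I_j=i$.
Let $S$ be a sum of $m'$ independent signs, and let $Z,Z'$ be independent standard Gaussian vectors.
Taking inner products under pure noise,
$$
\langle\mathcal L_i,\mathcal L_{i'}\rangle=\E\exp\bigl\{S\ell^2ii'\,Z\cdot Z'/d'\bigr\}=\Psi(i^2i'^2),\qquad
\Psi(x)=\E\Bigl(1-\frac{\ell^4S^2x}{d'^2}\Bigr)^{-d'/2}=\sum_{l\ge0}\psi_lx^l,
$$
where all $\psi_l\ge0$.
Put $x_0=d'/(4m\ell^4)$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, we have $\Psi(x_0)\le\E e^{S^2/(4m)}\le\sqrt2$.
Also $q^4/x_0\le C/\ell$.

The difference between the two laws of $I$ is $D(i)=2(-1)^i\binom{2q}{q+i}4^{-q}$.
This is a finite difference of order $2q$, so $\sum_iD(i)i^{2l}=0$ for $l<q$.
For every $l$, this sum is at most $q^{2l}$ in absolute value. Hence
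$$
\Bigl\|\sum_iD(i)\mathcal L_i\Bigr\|_2^2=\sum_{l\ge q}\psi_l\Bigl(\sum_iD(i)i^{2l}\Bigr)^2\le\sqrt2\,(q^4/x_0)^q\le n^{-4}.
$$
Each group therefore contributes at most $n^{-2}$ to the total variation, and the total is $o(1)$.

5. {\em Conclusion.}
In Lemma \ref{lem:lecam}, let $F_1=\phi/4$, and let $F_2$ be half the convolution of the plateau with $\phi$.
Both lie below $p$, and $\mu_2=\tau^\beta/2\ge1/(2n)$.
Let $\Sigma_i$ be the piece that contains the atom (for $Y_1$) or the plateau (for $Y_2$).
By step 2 and (\ref{eq:tail}), with probability $1-o(1)$ we have $Y_j\in O_i$ and $w(Y_j)>\zeta$.
Then $T(Y_j)\in\Sigma_i$, and by Lemma \ref{lem:w}(4), $Y_j$ lies in the cluster containing $\Sigma_i$.
So $c(Y_1,Y_2)=\iota$ under $\Pi_\iota$ with probability $1-o(1)$, uniformly in $p$. We obtain
$$
R^*\ge\tau^\beta/80\ge(d/n)^{\beta^2}\ell^{-(a+4)}.\qedhere
$$
\end{proof}

\begin{corollary}
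Fix $A$ and $\beta$, and assume the conditions of Theorem \ref{thm:highlower}.
If $\log(1/\zeta)/\log n\to\infty$, then the minimax risk over $\mathcal G(A,\beta,\zeta)$ is
$$
R^*=(d/n)^{\beta^2}n^{o(1)}.
$$
\end{corollary}

\begin{proof}
For each fixed $K$, Theorem \ref{thm:high} eventually applies with $t=d\log n/n$.
Since $K$ is arbitrary, this matches Theorem \ref{thm:highlower}.
\end{proof}

\section{Conclusion}

With three derivatives, low noise gives the rate $\xi^\beta+(\log n/n)^{3\beta/(d+3)}$ and no better.
With Gaussian curvature, the dimension enters the risk bound only through $d/n$.
This confirms, under different assumptions, the suggestion of ACSW that modal clusters can be recovered in high dimensions.

Some questions are not settled here.
The lower bound in Theorem \ref{thm:fixed} omits $d=1$ and $\beta=4/3$.
The power of $\zeta$ in Theorem \ref{thm:high} is not optimized.
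The densities in Theorem \ref{thm:highlower} have many light modes, and a bound on the number of modes might allow a faster rate.
Finally, Procedure B needs the scale in (\ref{eq:semi}) and the values of $A,\beta,\zeta$, and we know of no efficient way to compute it.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aragam, B., Dan, C., Xing, E. and Ravikumar, P. (2020). Identifiability of nonparametric mixture models and Bayes optimal clustering. {\em Ann. Statist.}
\item Arias-Castro, E. and Qiao, W. (2025). Clustering by hill-climbing: consistency results. arXiv:2202.09023.
\item Azizyan, M., Chen, Y.-C., Singh, A. and Wasserman, L. (2015). Risk bounds for mode clustering. arXiv:1505.00482.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\em Z. Wahrsch. Verw. Gebiete.}
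\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\em ESAIM Probab. Stat.}
\item Chaudhuri, K., Dasgupta, S., Kpotufe, S. and von Luxburg, U. (2014). Consistent procedures for cluster tree estimation and pruning. {\em IEEE Trans. Inform. Theory.}
\item Chazal, F., Guibas, L., Oudot, S. and Skraba, P. (2013). Persistence-based clustering in Riemannian manifolds. {\em J. ACM.}
\item Chen, Y.-C., Genovese, C. and Wasserman, L. (2017). Statistical inference using the Morse--Smale complex. {\em Electron. J. Stat.}
\item Doss, N., Wu, Y., Yang, P. and Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. {\em Ann. Statist.}
\item Fashing, M. and Tomasi, C. (2005). Mean shift is a bound optimization. {\em IEEE Trans. Pattern Anal. Mach. Intell.}
\item Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. {\em IEEE Trans. Inform. Theory.}
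\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields.}
\item Patrinos, P. and Bemporad, A. (2013). Proximal Newton methods for convex composite optimization. {\em IEEE Conf. Decision and Control.}
\item Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. {\em Ann. Statist.}
\item Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. {\em FOCS.}
\item Toland, J. (1979). A duality principle for non-convex optimisation and the calculus of variations. {\em Arch. Rational Mech. Anal.}
\item Wang, D., Lu, X. and Rinaldo, A. (2019). DBSCAN: optimal rates for density-based cluster estimation. {\em J. Mach. Learn. Res.}
\item Wong, M. A. (1982). A hybrid clustering method for identifying high-density clusters. {\em J. Amer. Statist. Assoc.}
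\item Zhang, Y. and Chen, Y.-C. (2026). Gradient-guided density peak clustering. arXiv:2610.01050.
\end{list}}

\end{document}
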